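# The Entropy Price of Uniformly Ultimate Boundedness for Linear Systems with Convex Safety Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximum-entropy reinforcement learning keeps the controller random, whereas uniformly ultimate boundedness (UUB) requires a constraint to hold with probability one. This paper determines how much entropy must be given up to obtain UUB, for controllable linear systems without process noise and convex constraint functions. Suppose that the steady-state constraint value of a given controller is stochastically dominated by $Y$. For any number of inputs, the worst-case price of an ultimate bound $\eta>\mathbb EY$ is exactly
$$\inf\{I(Y;R):R\ge Y,\ \mathbb ER\le\eta\}$$
nats per step. This price is approached by stationary, ergodic state feedback that does not lower the steady-state mean of any concave reward. For positively homogeneous constraint functions, if rewards are disregarded, every ultimate bound above four times the mean is achievable with no loss of entropy. For seminorms, smaller sharp constants follow from the recently announced logarithmic Brunn–Minkowski inequality. Linear feedback with independent exploration noise can have an ultimate bound that is larger by a factor of order $\sqrt n$ in dimension $n$.

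## 1 Introduction

Safety in reinforcement learning (RL) is usually imposed in expectation. Han, Tian, Zhang, Wang and Pan [1] proposed to obtain it from UUB, which asks the constraint function to fall below a level $\eta$ in finite time and stay there. Their off-policy algorithm also imposes a lower bound on the entropy of the controller, following [2]. These requirements compete, because exploration noise accumulates in the state. Its effect may be small on average and large in the worst case.

This raises a question about the formulation in [1]. *Given a controller that is safe only statistically, how much entropy and reward must be given up to make the closed loop UUB?* One might expect the answer to grow with the dimension or the memory of the plant. For linear plants and convex constraints it does not, and no concave steady-state reward need be lost.

Entropy maximization under logical constraints [3] and RL with almost sure constraints [4] have been studied for finite Markov decision processes. For linear systems, Hashizume et al. [5] keep the state bounded by adding compactly supported noise to the linear-quadratic feedback. Section 5 shows that this architecture can be far from optimal for the ultimate bound.

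In information theory, volume growth rates under constraints with memory are evaluated in [6,7]. The closest comparison between average and peak constraints that we know is the theorem of Meyer and Pajor [8], which extends that of Vaaler [9]. It compares volumes of sections of $\ell_p$ balls, and so concerns the absolute value of one scalar output over a finite horizon. Entropy inequalities with convex-order minorants appear in [10], in connection with Gaussian correlation.

The contributions of this paper, all for noise-free controllable linear plants, are as follows:

- For convex constraint functions and every integrable tail bound, the worst-case entropy price of an ultimate bound above its mean is identified as a one-sided rate–distortion function (Theorems 1 and 2).
- A stationary controller is constructed that approaches this price, settles in $n$ steps from every state, and preserves all concave steady-state rewards simultaneously.
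- Sharp peak-to-average ratios at equal entropy are obtained for homogeneous constraint functions (Corollary 1) and seminorms (Theorem 3). Only Theorem 3 and its application in Section 5.1 rely on the preprint [11].

Section 2 formulates the problem, and Section 3 proves the main results. Section 4 constructs the controllers, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

Consider the system
$$s_{t+1}=As_t+Ba_t,\qquad s_t\in\mathbb R^n,\quad a_t\in\mathbb R^m. \tag{1}$$
Write $z=(s,a)$ and $z^+=As+Ba$. A controller is a Markov kernel $\pi(\mathrm da\mid s)$. Logarithms are natural, $h$ is differential entropy, $I$ is mutual information, and $|\cdot|$ is the Euclidean norm.

### 2.1 Uniformly Ultimate Boundedness (UUB) Stability

Let $c(z)\ge0$ be the constraint function. In [1], the closed loop is UUB with ultimate bound $\eta$ if $c_\pi(s_t)=\mathbb E_{a\sim\pi}c(s_t,a)$ is at most $\eta$ after a finite time, uniformly over a set of starting states. Our controllers have the following stronger property.

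**Definition 1.** A controller is *$\eta$-admissible* if there are a bounded set $U\subset\{c\le\eta\}$ and a law $\tilde\nu$ such that, from every initial state:

1. $z_t\in U$ almost surely for all $t>n$;
2. the law of $z_t$ converges to $\tilde\nu$ in total variation.

### 2.2 Control with an Entropy Constraint

**Definition 2.** A *steady state* is a law $\nu$ of $z$, with finite first moment, under which $z^+$ and $s$ have the same distribution. Its entropy is $\mathcal H(\nu)=h(a\mid s)\in[-\infty,\infty)$.

Thus $\mathcal H(\nu)=-\mathbb E\log\pi(a\mid s)$ is the steady-state version of the entropy constrained in [1]. For any law $\nu$ with finite first moment,
$$h(a\mid s)=m\log2+\mathbb E\|a\|_1-D_{\rm KL}(\nu\,\|\,\nu_s\otimes\Lambda),$$
where $\nu_s$ is the state marginal and $\Lambda$ has density $2^{-m}e^{-\|a\|_1}$. Hence $\mathcal H$ is concave, and it is weakly upper semicontinuous on laws supported in a fixed compact set.

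We write $\tilde\nu\preceq\nu$ if $\mathbb E_{\tilde\nu}\phi\le\mathbb E_\nu\phi$ for every convex $\phi:\mathbb R^{n+m}\to\mathbb R$. In that case no concave reward decreases in mean, and every convex constraint in expectation is preserved. We write $c\le_{\rm st}Y$ if $\mathbb P(c>y)\le\mathbb P(Y>y)$ for all $y$.

For an integrable random variable $Y\ge0$ and $\eta\ge\mathbb EY$, define
$$\mathcal R_Y(\eta)=\inf\{I(Y;R):\ R\ge Y\text{ a.s.},\ \mathbb ER\le\eta\}. \tag{2}$$
This function is nonincreasing. It is convex because mutual information is convex in the channel.

A nonnegative variable of mean $\mu$ has entropy at most $\log(e\mu)$. If $R$ is $Y$ plus an independent exponential variable of mean $\theta$, it follows that
$$I(Y;R)=h(R)-\log(e\theta)\le\log(1+\mathbb EY/\theta). \tag{3}$$
In particular, (2) is finite for $\eta>\mathbb EY$. Inequality (3) and one-sided distortion are familiar from Verdú [12].

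## 3 Theoretical Results

The following assumption is in force unless stated otherwise.

**Assumption 1.** The pair $(A,B)$ is controllable, and $c:\mathbb R^{n+m}\to[0,\infty)$ is convex.

We first need an averaging lemma. It is an entropy form of Knothe's proof of the Brunn–Minkowski inequality [13], and a relative of displacement convexity [14].

**Lemma 1.** *Let $X\in\mathbb R^k$ be integrable, and let $G$ be a random vector with $h(X\mid G)>-\infty$. The pair $(G,X)$ can be realized together with a vector $V$, independent of $G$, such that $X^*=\mathbb E[X\mid V]$ satisfies $h(X^*)\ge h(X\mid G)$.*

**Proof.** A law on $\mathbb R$ has a density $f$ if and only if its quantile function satisfies $Q'>0$ almost everywhere. In that case $f(Q)Q'=1$ almost everywhere, so its entropy is $\int_0^1\log Q'$.

Take $V$ uniform on $(0,1)^k$ and independent of $G$. Recursively, let $X_i=F_i(G,V_1,\dots,V_i)$ be the $V_i$-quantile of the conditional law of $X_i$ given $(G,X_{<i})$. This reproduces the law of $(G,X)$, and
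$$h(X_i\mid G,X_{<i})=\mathbb E\log\partial_iF_i,$$
where $\partial_i$ is the derivative in $v_i$. These terms are finite, since each is bounded above and their sum is $h(X\mid G)$.

Now $X_i^*=F_i^*(V_1,\dots,V_i)$, where $F_i^*=\mathbb E_GF_i$ is nondecreasing in its last argument. Fatou's lemma gives $\partial_iF_i^*\ge\mathbb E_G\partial_iF_i>0$ almost everywhere. Since $X^*_{<i}$ is a function of $V_{<i}$, Jensen's inequality gives
$$h(X_i^*\mid X^*_{<i})\ge h(X_i^*\mid V_{<i})=\mathbb E\log\partial_iF_i^*\ge\mathbb E\log\partial_iF_i.$$
Summing over $i$ proves the lemma. $\square$

**Theorem 1.** *Under Assumption 1, let $\nu$ be a steady state of finite entropy under which $c\le_{\rm st}Y$. For every $\eta>\mathbb EY$ and $\varepsilon>0$, there is an $\eta$-admissible controller whose steady state satisfies*
$$\tilde\nu\preceq\nu,\qquad\mathcal H(\tilde\nu)\ge\mathcal H(\nu)-\mathcal R_Y(\eta)-\varepsilon.$$

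**Proof.** The idea is to reveal a random ceiling above each constraint value and then average the ceilings away.

*Step 1: ceilings.* Let $z_1,\dots,z_T$ be the stationary closed-loop trajectory with marginal $\nu$, and put $X=(a_1,\dots,a_T)$. Then $h(X\mid s_1)=T\mathcal H(\nu)$.

Couple $c(z)\le Y$ and pass $Y$ through a nearly optimal channel in (2). By data processing, this gives a channel from $z_t$ to a label $R_t$ with
$$R_t\ge c(z_t),\qquad\mathbb ER_t\le\eta,\qquad I(z_t;R_t)\le\mathcal R_Y(\eta)+\varepsilon/3.$$
By (3), there is also a label $R_t'\ge|z_t|$ with $I(z_t;R_t')\le\varepsilon/3$ and finite mean $M$, where $M$ does not depend on $t$ or $T$.

Draw all $2T$ labels independently given the trajectory, and let $G$ consist of $s_1$ and the labels. The information that conditionally independent labels carry about the trajectory is at most the sum of their individual informations. Therefore
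$$h(X\mid G)\ge TH,\qquad H:=\mathcal H(\nu)-\mathcal R_Y(\eta)-2\varepsilon/3.$$

*Step 2: averaging over the ceilings.* Apply Lemma 1 and put $z_t^*=\mathbb E[z_t\mid V]$. By linearity this is a trajectory of (1). Because $V$ is independent of $G$, its initial state is the constant $\mathbb Es_1$, and
$$c(z_t^*)\le\mathbb E[c(z_t)\mid V]\le\mathbb E[R_t\mid V]=\mathbb ER_t\le\eta\quad\text{a.s.}$$
In the same way $|z_t^*|\le M$. Jensen's inequality also gives $\operatorname{law}(z_t^*)\preceq\nu$. Finally, $s_t^*$ is a function of the earlier actions, so
$$\sum_{t=1}^Th(a_t^*\mid s_t^*)\ge h(X^*)\ge TH.$$

*Step 3: averaging over time.* Let $\nu_T=T^{-1}\sum_t\operatorname{law}(z_t^*)$. These laws are supported in the compact convex set $\{c\le\eta,\ |z|\le M\}$, and $\mathcal H(\nu_T)\ge H$ by concavity. Under $\nu_T$, the laws of $s$ and $z^+$ differ by at most $1/T$ in total variation. Any weak limit point $\nu^*$ is therefore a steady state on the same set, with $\mathcal H(\nu^*)\ge H$ and $\nu^*\preceq\nu$.

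Proposition 1 in Section 4.1, applied to $\nu^*$ with tolerance $\varepsilon/3$, supplies the controller. $\square$

The bound involves neither $(A,B)$ nor the dimensions. The next theorem shows that it cannot be improved for any $Y$, even if rewards are ignored. The worst case is a point mass with a one-sided speed limit:
$$x_{t+1}=x_t+v_t,\qquad v_{t+1}=v_t+a_t,\qquad c=\big(\max_jv^{(j)}-b\big)_+, \tag{4}$$
where $x,v\in\mathbb R^m$. Here $c$ depends only on the state, so $c_\pi=c$ and the lower bound also applies to the weaker UUB notion of [1].

**Theorem 2.** *Let $m\ge1$, $Y\ge0$, $\eta>\mathbb EY$ and $\varepsilon>0$. There are $b\in\mathbb R$ and a steady state $\nu$ of (4), with finite entropy and $c\le_{\rm st}Y$, such that every steady state $\nu'$ supported in $\{c\le\eta\}$ satisfies*
$$\mathcal H(\nu')\le\mathcal H(\nu)-\mathcal R_Y(\eta)+\varepsilon.$$

**Proof.** *Step 1: a family of controllers.* Fix $\lambda,\delta>0$ and a random variable $R$ of finite variance. Let $E_1,\dots,E_m$ be standard exponential variables, independent of each other and of $R$. Put
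$$\sigma=m/\lambda,\qquad\xi^{(j)}=R-\mathbb ER+\sigma(1-E_j),\qquad X=R-\sigma\min_jE_j,\qquad b=\sigma-\mathbb ER+\delta.$$
Then $\mathbb E\xi=0$, and $R-X$ is exponential with mean $1/\lambda$ and independent of $R$.

Let $\operatorname{sat}$ clip each coordinate to $[-\delta,\delta]$. With independent copies $\xi_t$ of $\xi$, use the controller
$$a_t=\xi_t-v_t-\operatorname{sat}(x_t+v_t).$$
Then $v_t=\xi_{t-1}-\operatorname{sat}(x_t)$, and the position follows the Feller chain $x'=x-\operatorname{sat}(x)+\xi$. In each coordinate,
$$\mathbb E[x'^2\mid x]\le x^2-2\delta|x|+\delta^2+\operatorname{Var}\xi^{(1)}.$$
Starting from zero, the time averages of $\mathbb E|x_t|$ are therefore bounded. The Krylov–Bogolyubov argument gives an invariant law with finite first moment, and hence a steady state $\nu$. Under it,
$$c\le_{\rm st}X_+,\qquad\mathcal H(\nu)=h(\xi)=m\log(e\sigma)+I(\xi;R)\ge m\log(e\sigma)+I(X;R).$$

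Now let $\nu'$ be a steady state of finite entropy supported in $\{c\le\eta\}$. Stationarity of $x$ forces $\mathbb Ev=0$. Each $\eta+b-v^{(j)}$ is thus nonnegative with mean $\eta+b$, and
$$\mathcal H(\nu')\le h(v+a)=h(v)\le m\log\big(e(\eta+b)\big)\le m\log(e\sigma)+\lambda(\eta-\mathbb ER+\delta).$$
Subtracting gives
$$\mathcal H(\nu)-\mathcal H(\nu')\ge I(X;R)+\lambda(\mathbb ER-\eta)-\lambda\delta. \tag{5}$$

*Step 2: finitely valued $Y$.* We choose $R$ by Grenander's concave majorant construction [15]. Let $F$ be the distribution function of $e^{\lambda Y}$, and let $\hat F$ be its least concave majorant on $[0,\infty)$. The function $\hat F$ is continuous and piecewise linear, vanishes at zero, and increases strictly until it reaches one. Its kinks are atoms of $F$ at which $\hat F=F$.

Consequently $\hat F$ is a mixture of uniform distribution functions on intervals $[0,w]$, with $w$ ranging over the kinks. Let $e^{\lambda R}$ have the mixing law. Since $e^{\lambda(X-R)}$ is uniform on $[0,1]$, the variable $e^{\lambda X}$ has distribution function $\hat F$. We may therefore realize $Y$ as a function of $X$ by
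$$e^{\lambda Y}=\min\{w:F(w)\ge\hat F(e^{\lambda X})\}.$$
The inequality $F\le\hat F$ gives $X\le Y$, and hence $c\le_{\rm st}Y$. The identity $F(e^{\lambda R})=\hat F(e^{\lambda R})$, together with $X\le R$, gives $Y\le R$. Thus
$$I(X;R)\ge I(Y;R)\ge\mathcal R_Y(\mathbb ER).$$

If $\mathcal R_Y(\eta)>0$, take $-\lambda$ to be a subgradient of $\mathcal R_Y$ at $\eta$. It is negative, because $\mathcal R_Y$ vanishes at $\max Y$. The right side of (5) is then at least $\mathcal R_Y(\eta)-\lambda\delta$, and we take $\delta$ small. If $\mathcal R_Y(\eta)=0$, it suffices to take $\lambda$ small in (5).

*Step 3: general $Y$.* Choose finitely valued $0\le Y_k\uparrow Y$. Nearly optimal pairs $(Y_k,R_k)$ in (2) form a tight sequence, since $R_k\ge0$ and $\mathbb ER_k\le\eta$. Every limit point is feasible for $Y$, and mutual information is weakly lower semicontinuous. Hence $\liminf_k\mathcal R_{Y_k}(\eta)\ge\mathcal R_Y(\eta)$. Apply Step 2 to $Y_k$ for large $k$. $\square$

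We now specialize to the constraint in expectation used in [1], and to the conditional value at risk [16],
$$\operatorname{CVaR}_\beta(c)=\min_u\{u+\mathbb E(c-u)_+/\beta\},\qquad0<\beta<1.$$

**Corollary 1.** *Under Assumption 1, let $\nu$ be a steady state of finite entropy with $\mathbb E_\nu c\le d$, where $d>0$.*

*(i) For $\eta>d$, Theorem 1 holds with $\log\frac{\eta}{\eta-d}$ in place of $\mathcal R_Y(\eta)$.*

*(ii) For $\eta>\operatorname{CVaR}_\beta(c)$, it holds with $\log\frac1{1-\beta}$ in place of $\mathcal R_Y(\eta)$.*

*(iii) If $c$ is positively homogeneous, an $\eta$-admissible controller of entropy at least $\mathcal H(\nu)$ exists whenever*
$$\eta>\kappa_md,\qquad\kappa_m=(m+1)^{1+1/m}/m\le4.$$

*The constants in (i) and (iii) are best possible for every $m$. Part (iii) makes no claim about rewards.*

**Proof.** Let $Y$ have the law of $c$. For (i), use (3) with $\theta=\eta-d$. For (ii), choose $u$ with $\mathbb E(Y-u)_+<\beta(\eta-u)$. Add an exponential variable of mean $(1-\beta)(\eta-u)$ to $\max(Y,u)$, and apply (3) to $(Y-u)_+$.

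For (iii), use (i) at the level $\eta_1=(m+1)d/m$, where the price is $\log(m+1)$. Scaling all states and actions by $\eta/\eta_1$ adds $m\log(\eta/\eta_1)>\log(m+1)$ to the entropy.

For sharpness of (i), take $R$ exponential of mean $\eta$ in (5), and let $1/\lambda=\eta(\eta-d)/d$. Then $X$ is asymmetric Laplace, with
$$\mathbb EX_+=\frac{\eta^2}{\eta+1/\lambda}=d,\qquad I(X;R)=\log(1+\lambda\eta)=\log\frac\eta{\eta-d}.$$

For sharpness of (iii), use the same controller at the level $\eta_1$, where $\sigma=\eta_1$ and $b=\delta$. The homogeneous function $c_0=(\max_jv^{(j)})_+$ has mean at most $d+\delta$, and $\mathcal H(\nu)\ge m\log(e\kappa_md)$. Every steady state with $c_0\le\eta$ has entropy at most $m\log(e\eta)$. Let $\delta\to0$. $\square$

**Remark 1.** The price can be evaluated from the distribution of the constraint values, without a model. For example, by (ii), any level above the mean of the worst 1% of these values can be made an ultimate bound for less than $0.015$ bits per step.

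## 4 Controllers with UUB Stability Guarantee

### 4.1 From a Steady State to a Feedback Law

The limit $\nu^*$ in Theorem 1 need not be ergodic, and it prescribes no action outside its support. The following construction repairs both defects.

**Proposition 1.** *Let $(A,B)$ be controllable. Let $\nu^*$ be a compactly supported steady state of finite entropy, and let $C$ be the convex hull of its support. For every $\varepsilon>0$, there is a controller with properties 1 and 2 of Definition 1 for which*
$$U\subset C,\qquad\tilde\nu\preceq\nu^*,\qquad\mathcal H(\tilde\nu)\ge\mathcal H(\nu^*)-\varepsilon.$$

**Proof.** The mean of $\nu^*$ is an equilibrium of (1), which we translate to zero. Finite entropy means that actions have conditional densities. By controllability $s_{n+1}$ then has a density, and so does $\nu^*$. Hence $0\in\operatorname{int}C$. Let $\|\cdot\|_C$ be the gauge of $C$, and fix $\theta\in(0,1)$.

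*Step 1: closing trajectories into loops.* By stationarity, $\nu^*$-almost every $z$ is the value at time zero of a two-sided trajectory $(z_t)$ in $C$. For each $j\ge1$, controllability gives a trajectory $z^{[j]}$ that equals $z_t$ for $|t|\le j$ and vanishes for $|t|>j+n$. Its remaining values can be chosen to have gauge at most a constant $C_0$ depending only on $(A,B,C)$.

A given $t$ satisfies $j<|t|\le j+n$ for at most $n$ values of $j$. For large $J$, the trajectory $\frac\theta J\sum_{j=1}^Jz^{[j]}$ therefore has gauge at most $\theta(1+nC_0/J)<\sqrt\theta$. It passes through $\theta z$ and can be repeated with period $\ell=2(J+n)+1$.

Let $\mathcal P$ be the set of $\ell$-periodic trajectories whose gauge is always below $\sqrt\theta$. It is a bounded, open, convex, shift-invariant neighborhood of zero in the space of $\ell$-periodic trajectories. Let $U$ be its image under evaluation at time zero, and let $\Omega$ be the projection of $U$ onto the states.

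The set $U$ carries $\theta_\#\nu^*$, the law of $\theta z$, so the evaluation map is onto $\mathbb R^{n+m}$. Thus $U$ and $\Omega$ are open convex neighborhoods of zero. Shift invariance shows that $z\in U$ implies $z^+\in\Omega$.

*Step 2: filling the support.* The time-zero marginal $\nu_1$ of the uniform law on $\mathcal P$ is a steady state. It has a bounded density that is positive exactly on $U$. Choose $\tau>0$ with $-\tau U\subset U$, and for $\beta\in(0,1)$ put
$$\nu_0=\frac{\tau\nu_1+(-\tau)_\#\nu_1}{1+\tau},\qquad\tilde\nu=(1-\beta)\,\theta_\#\nu^*+\beta\nu_0.$$
Both laws are steady states of mean zero, equivalent to Lebesgue measure on $U$. Also $\mathcal H(\nu_0)$ is finite, and
$$\mathcal H(\tilde\nu)\ge(1-\beta)\big(\mathcal H(\nu^*)+m\log\theta\big)+\beta\mathcal H(\nu_0).$$
The entropy claim follows by choosing first $\theta$ near one and then $\beta$ small.

For a unit vector $y$, the half-space $\{z:\langle y,z\rangle>\sqrt\theta\max_C\langle y,\cdot\rangle\}$ has positive $\nu^*$-measure. This measure is lower semicontinuous in $y$, so it is bounded below by some $\delta>0$. A convex $\phi\ge0$ is at least $\phi(z)$ on a closed half-space containing $z$. Hence $\phi(z)\le\mathbb E_{\nu^*}\phi/\delta$ for all $z\in U$.

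To check $\tilde\nu\preceq\nu^*$, subtract an affine function so that $\phi\ge0=\phi(0)$. Then
$$\mathbb E_{\tilde\nu}\phi\le(\theta+\beta/\delta)\,\mathbb E_{\nu^*}\phi,$$
so it suffices to take $\beta\le(1-\theta)\delta$.

*Step 3: the controller.* For $s\in\Omega$, draw $a$ from the conditional law under $\tilde\nu$. After a change on a null set of states, this law is equivalent to Lebesgue measure on $\{a:(s,a)\in U\}$ for every $s\in\Omega$. For $s\notin\Omega$, use a deadbeat gain $a=K_0s$, with $(A+BK_0)^n=0$. The state enters $\Omega$ within $n$ steps and never leaves. This proves property 1.

*Step 4: ergodicity.* Let $W_k\subset\Omega^2$ consist of the pairs joined by a trajectory of $k\ell$ steps in $U$. It is open by controllability, and it contains the diagonal by the definition of $U$. The $k\ell$-step transition law from $s$ is equivalent to Lebesgue measure on the section of $W_k$ at $s$.

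The sets $W_k$ increase with $k$. Their union is $\Omega^2$, since a compact segment in $\Omega$ can be crossed by finitely many hops in $W_1$. Thus, from any $s\in\Omega$, each subset of $\Omega$ of positive measure has positive probability after $k\ell$ steps for all large $k$. The chain on $\Omega$ is therefore irreducible and aperiodic.

An irreducible aperiodic chain with an invariant probability converges to it in total variation from almost every state [17, Theorem 1]. Here the $\ell$-step laws are absolutely continuous, so convergence holds from every state. This proves property 2. $\square$

### 4.2 Symmetric Constraints

The extremal constraint (4) is one-sided. For symmetric constraints the factor $\kappa_m$ can be reduced. We use the logarithmic Brunn–Minkowski inequality, conjectured in [18] and proved in the preprint [11]. It states that for origin-symmetric convex bodies $K,L\subset\mathbb R^k$, with support functions $h_K,h_L$, and for $\tau\in[0,1]$,
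$$\operatorname{vol}\{x:\langle x,y\rangle\le h_K(y)^{1-\tau}h_L(y)^\tau\ \ \forall y\ne0\}\ge\operatorname{vol}(K)^{1-\tau}\operatorname{vol}(L)^\tau. \tag{6}$$
Its connection with rescaling individual constraints is due to Saroglou [19].

**Theorem 3** (using (6))**.** *Let $(A,B)$ be controllable, let $c$ be a seminorm, and let $p\ge1$ and $d>0$. Suppose that a steady state $\nu$ of finite entropy has $\mathbb E_\nu c^p\le d^p$. Then an $\eta$-admissible controller of entropy at least $\mathcal H(\nu)$ exists whenever*
$$\eta>\kappa_{m,p}\,d,\qquad\kappa_{m,p}=(ep/m)^{1/p}\,\Gamma(1+m/p)^{1/m}.$$
*The constant is best possible for every $m$ and $p$.*

**Proof.** For $u,u'\in\mathbb R^T$, let $K(u,u')$ be the set of action sequences whose trajectory from $s_1=0$ satisfies $c(z_t)\le e^{u_t}$ and $|z_t|\le e^{u_t'}$ for all $t\le T$. This is a symmetric convex body in $\mathbb R^{mT}$.

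Each constraint bounds a maximum of linear forms. For two such bodies, the set on the left of (6) is therefore contained in the body with linearly interpolated parameters. Hence $\Phi=\log\operatorname{vol}K$ is concave in $(u,u')$.

Put $\alpha=m/p$ and $\theta=d^p/\alpha$. Repeat Step 1 of Theorem 1, now with $R_t^p$ equal to $c(z_t)^p$ plus an exponential variable of mean $\theta$. Take $R'_t$ from (3) with $I(z_t;R_t')\le\varepsilon$.

Given $G$, the action sequence $X$ lies in the convex set $D$ defined by the ceilings and the initial state. Since $(D-D)/2\subset K(\log R,\log R')$, the classical Brunn–Minkowski inequality bounds $\log\operatorname{vol}D$ by $\Phi(\log R,\log R')$. Thus
$$T\big(\mathcal H(\nu)-I(z_1;R_1)-\varepsilon\big)\le h(X\mid G)\le\mathbb E\Phi(\log R,\log R')\le\Phi(\mathbb E\log R,\mathbb E\log R').$$

Draw the actions uniformly from the last body, and apply the time averaging in Step 3 of Theorem 1, followed by Proposition 1. This gives an admissible controller with bound $\exp(\mathbb E\log R_1)$ and entropy loss at most $I(z_1;R_1)+2\varepsilon$. Scaling restores the entropy and changes the bound to
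$$\exp\big(\mathbb E\log R_1+(I(z_1;R_1)+2\varepsilon)/m\big).$$

The variable $S=R_1^p$ has mean at most $(1+\alpha)\theta$. Gibbs' inequality, with the density proportional to $x^\alpha e^{-x/\theta}$, gives
$$I(z_1;R_1)+m\mathbb E\log R_1=h(S)-\log(e\theta)+\alpha\mathbb E\log S\le\log\Gamma(1+\alpha)+\alpha\log(e\theta).$$
The right side equals $m\log(\kappa_{m,p}d)$, which proves existence.

For sharpness, take $s_{t+1}=a_t$ and $c=|s|$, with independent actions of density proportional to $e^{-|a|^p}$. Then $d^p=\alpha$ and $\mathcal H(\nu)=\alpha+\log(\omega_m\Gamma(1+\alpha))$, where $\omega_m$ is the volume of the unit ball. A steady state with $|s|\le\eta$ has entropy at most $\log(\omega_m\eta^m)$. Equal entropy forces $\eta\ge\kappa_{m,p}d$. $\square$

### 4.3 Further Discussion

First, the theorems concern steady states and do not bound the constraint during the first $n$ steps. There is also an episodic version. Suppose that a controller has a fixed initial state, integrable actions, finite entropy and $\mathbb Ec(z_t)\le d<\eta$ for $t\le T$. Steps 1 and 2 of Theorem 1, with the labels in (3), give a history-dependent controller with $c(z_t)\le\eta$ at every step. It loses at most $T\log\frac\eta{\eta-d}$ in total entropy, and it loses no discounted return for any concave reward.

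Second, convexity cannot be dropped. Take the scalar system $s_{t+1}=a_t$ with $c(s)=\sqrt{\log(1+|s|)}$. Mix the uniform law on $[0,e^L]$, with weight $L^{-2/3}$, into a fixed uniform action law. As $L\to\infty$, the change in mean cost tends to zero and the entropy tends to infinity. The set $\{c\le\eta\}$ is bounded, so the price is unbounded.

Finally, the construction uses $(A,B)$. No model-free or computationally efficient learning algorithm is claimed.

## 5 Examples

### 5.1 Quadratic Constraints

Let $c^2=s^\top Qs+a^\top Q_aa$, with $Q,Q_a\succ0$. Let $P$ be the stabilizing Riccati solution, let $K$ be the optimal gain, and put $M=Q_a+B^\top PB$. For a steady state with finite second moment and entropy at least $H$, completing the square and applying the Gaussian entropy bound give
$$\mathbb Ec^2=\mathbb E(a-Ks)^\top M(a-Ks)\ge d_H^2:=\frac m{2\pi e}(\det M)^{1/m}e^{2H/m}.$$
Equality holds when $a-Ks$ is independent centered Gaussian noise of entropy $H$ with covariance proportional to $M^{-1}$.

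Let $\eta^*(H)$ be the infimum of the bounds of admissible controllers with entropy at least $H$. Theorem 3 gives
$$d_H\le\eta^*(H)\le\kappa_{m,2}\,d_H.$$
Here $\kappa_{1,2}=\sqrt{\pi e/2}\approx2.07$, and $\kappa_{m,2}\to1$ as $m\to\infty$. A Riccati equation thus determines the best almost sure bound up to a factor independent of the state dimension.

### 5.2 Comparison with Additive Exploration Noise

The following construction adapts Queffélec's power-sum argument for Schäffer's problem [20], which uses an example of Montgomery.

**Proposition 2.** *Let $q$ be an odd prime and $n=2q-1$. There are a controllable single-input plant of order $n$ and a seminorm $c$ such that, for every $H$:*

*(i) some $6e^H$-admissible controller has entropy at least $H$;*

*(ii) every controller $a_t=Ks_t+\xi_t$, with $K$ stabilizing and $\xi_t$ i.i.d. of entropy at least $H$, has ultimate bound at least $\sqrt{n/8}\,e^H$.*

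**Proof.** Let $\chi$ be a multiplicative character of order $q-1$ modulo $q$, and put
$$\zeta_j=e^{-1/(q-1)}\chi(j)e^{2\pi\mathrm ij/q},\qquad1\le j<q.$$
Then $|\sum_j\zeta_j^k|\le\sqrt q$ for all $k\ge1$. This is the Gauss sum bound unless $q(q-1)$ divides $k$, in which case the sum is at most $(q-1)e^{-q}$. Define the real polynomials
$$D(x)=\prod_j(1-x/\zeta_j)(1-x/\bar\zeta_j),\qquad\tilde D(x)=\prod_j(1-\zeta_jx)(1-\bar\zeta_jx).$$
Take the shift register $s_t=(a_{t-1},\dots,a_{t-n})$, with $c(s_t)=|\sum_kD_ka_{t-1-k}|$.

For (i), use the stable feedback $\sum_k\tilde D_ka_{t-k}=\xi_t$, with centered Gaussian noise of entropy $H$. Since $|D/\tilde D|=e^2$ on the unit circle, the output has standard deviation $e^{2+H}/\sqrt{2\pi e}$. Hence $\mathbb Ec=e^{3/2+H}/\pi<1.5e^H$, and Corollary 1(iii) applies.

For (ii), the transfer function from noise to output is, apart from one delay, $f=D/\Delta=\sum_kf_kx^k$. Here $\Delta(0)=1$, and $\Delta$ has no zero in the closed unit disc. Thus $f_0=1$ and $f(\zeta_j)=0$. Summing over $j$ gives
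$$q-1\le\sqrt q\sum_{k\ge1}|f_k|,\qquad\text{so}\qquad\sum_{k\ge0}|f_k|\ge\sqrt q.$$
The support of $\xi_t$ has diameter at least $e^H$. The limiting diameter of the support of the output is therefore at least $\sqrt q\,e^H$, and the ultimate bound is at least half of this. $\square$

## 6 Conclusion

For noise-free controllable linear systems with convex constraints, the worst-case entropy price of UUB is a one-sided rate–distortion function of the tail bound on the constraint. A stationary ergodic controller approaches this price while preserving every concave steady-state reward. Linear feedback with additive independent noise admits no dimension-free bound on the ratio of its ultimate bound to the optimum. Two questions remain open here: the exact price under process noise, and whether these controllers can be learned efficiently from data.

## References

[1] M. Han, Y. Tian, L. Zhang, J. Wang, W. Pan. Reinforcement learning control of constrained dynamic systems with uniformly ultimate boundedness stability guarantee. arXiv:2011.06882.

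[2] T. Haarnoja et al. Soft actor-critic algorithms and applications. arXiv:1812.05905.

[3] Y. Savas, M. Ornik, M. Cubuktepe, M. O. Karabag, U. Topcu. Entropy maximization for Markov decision processes under temporal logic constraints. *IEEE Trans. Automat. Control* 65, 2020.

[4] A. Castellano, H. Min, J. Bazerque, E. Mallada. Reinforcement learning with almost sure constraints. arXiv:2112.05198.

[5] Y. Hashizume, K. Oishi, S. Yamanaka, K. Kashima. Tsallis entropy regularization for linear quadratic regulator and Kullback–Leibler control. arXiv:2403.01805.

[6] V. Jog, V. Anantharam. A geometric analysis of the AWGN channel with a $(\sigma,\rho)$-power constraint. *IEEE Trans. Inform. Theory* 62, 2016.

[7] N. Merhav, S. Shamai. Volume-based lower bounds to the capacity of the Gaussian channel under pointwise additive input constraints. arXiv:2510.04095.

[8] M. Meyer, A. Pajor. Sections of the unit ball of $\ell_p^n$. *J. Funct. Anal.* 80, 1988.

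[9] J. D. Vaaler. A geometric inequality with applications to linear forms. *Pacific J. Math.* 83, 1979.

[10] Convex-order minorants and Gaussian correlation inequalities. arXiv:2612.29273.

[11] OpenAI. The logarithmic Brunn–Minkowski conjecture. Preprint, github.com/openai/math, September 2026.

[12] S. Verdú. The exponential distribution in information theory. *Probl. Inf. Transm.* 32, 1996.

[13] H. Knothe. Contributions to the theory of convex bodies. *Michigan Math. J.* 4, 1957.

[14] R. J. McCann. A convexity principle for interacting gases. *Adv. Math.* 128, 1997.

[15] U. Grenander. On the theory of mortality measurement, II. *Skand. Aktuarietidskr.* 39, 1956.

[16] R. T. Rockafellar, S. Uryasev. Optimization of conditional value-at-risk. *J. Risk* 2, 2000.

[17] L. Tierney. Markov chains for exploring posterior distributions. *Ann. Statist.* 22, 1994.

[18] K. J. Böröczky, E. Lutwak, D. Yang, G. Zhang. The log-Brunn–Minkowski inequality. *Adv. Math.* 231, 2012.

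[19] C. Saroglou. Remarks on the conjectured log-Brunn–Minkowski inequality. *Geom. Dedicata* 177, 2015.

[20] H. Queffélec. Sur un théorème de Gluskin–Meyer–Pajor. *C. R. Acad. Sci. Paris Sér. I* 317, 1993.
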